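# A Short Proof of the Rank Minimization Theorem for Type $\mathcal Z$ Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mesbahi and Papavassilopoulos showed that minimizing the trace also minimizes the rank over the set of matrices $X\succeq 0$ satisfying $Q+X-\sum_i M_iXM_i'\succeq 0$, provided that $Q\preceq 0$ and the set is nonempty. We derive their theorem from one telescoping sum, which exhibits a feasible matrix lying below every other one. The proof uses no fixed point theorem, no compactness argument, and no spectral or strict feasibility assumption. Under the same hypotheses, the minimal rank is the dimension of a reachable subspace.**

***Index Terms*—Least element, linear matrix inequalities, rank minimization, semidefinite programming.**

## I. Introduction

A subset of the nonnegative orthant that has a least element is easy to optimize over: that element has both the smallest sum of coordinates and the smallest support. Nonempty feasible sets defined by $Z$ matrices are the classical examples [2]. Mesbahi and Papavassilopoulos [5] found a matrix counterpart for the MIN-RANK problem

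$$\min\ \operatorname{rank}X\quad\text{subject to: } X\in\Gamma \tag{1}$$

$$\Gamma:=\{X\succeq 0:\ Q+M(X)\succeq 0\}. \tag{2}$$

They take $M$ to be of *type $\mathcal Z$*, meaning that

$$M(X)=X-T(X),\qquad T(X)=\sum_{i=1}^k M_iXM_i' \tag{3}$$

for some real $n\times n$ matrices $M_i$. Their main result [5, Th. II.2] says that if $Q\preceq0$ and $\Gamma$ is nonempty, then the semidefinite program (SDP)

$$\min\ \operatorname{tr}X\quad\text{subject to: } X\in\Gamma \tag{4}$$

has an optimal solution, and any optimal solution solves (1).

The proof in [5] is designed around the fact that two symmetric matrices need not have a greatest lower bound. It first shows that any two elements of $\Gamma$ have a common lower bound in $\Gamma$, using Ando's work on maximal lower bounds [1] and Kakutani's fixed point theorem. It then obtains an optimum of (4) by compactness and compares eigenvalues. One can drop Ando's results and substitute Brouwer's theorem for Kakutani's, but these three stages remain.

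The closest later work is that of Parrilo and Khatri [6]. They study this class through the Perron–Frobenius theory of cone-preserving maps and replace the SDP by a linear equation. Inverting $M$ does lead to a least element when $M^{-1}$ exists and preserves positive semidefiniteness. This happens exactly when $T$ has spectral radius less than one [8], which the hypotheses of [5] do not imply (see Section III). Related exactness results for Lyapunov equation constraints appear in [3] and [4]. Our account of [3], [4], and [6] is not based on a line-by-line comparison with their full texts.

In this note we write down the least element of $\Gamma$ as a series. A single inequality shows both that the series converges and that its sum lies below every feasible matrix, so that neither a fixed point theorem nor spectral theory is needed.

The ingredients are classical. The series is the Neumann series, familiar in control as the reachability Gramian. Bounding it by telescoping is the device behind the Riesz decomposition of potential theory; see Popescu [7] for decompositions of solutions of $T(X)\preceq X$. The partial sums are the iterates, starting from zero, of the map $X\mapsto -Q+T(X)$, which already appears in the proof of [5, Lemma II.1]. Our contribution is the observation that this bound alone proves the theorem of [5] in full.

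Section II-A contains the entire proof, and Section II-B recovers the auxiliary statements of [5]. Section III identifies the minimal rank and gives an example.

We write $SR^{n\times n}$ for the real symmetric $n\times n$ matrices and $A'$ for the transpose of $A$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The map $T^j$ is the $j$-fold composition of $T$, with $T^0$ the identity. A *least element* of a set of symmetric matrices is a member $X$ such that $X\preceq Y$ for all members $Y$.

## II. The MIN-RANK Problem

We use two elementary properties of the ordering.

1) If $S\succeq0$, then $|S_{ab}|\le\sqrt{S_{aa}S_{bb}}\le\operatorname{tr}S$ for all $a,b$. In particular, $\operatorname{tr}S>0$ unless $S=0$.
2) If $0\preceq A\preceq B$, then $\operatorname{rank}A\le\operatorname{rank}B$. Indeed, $Bv=0$ forces $v'Av=0$, and hence $Av=0$.

Call a linear map $T:SR^{n\times n}\to SR^{n\times n}$ *positive* if $T(X)\succeq0$ whenever $X\succeq0$. By linearity, such a map and all its powers preserve $\preceq$. The map $T$ in (3) is positive, and we need nothing else about it.

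### A. Finding the Least Element of $\Gamma$

*Theorem II.1:* Let $M(X)=X-T(X)$ with $T$ a positive linear map; in particular, $M$ may be any map of type $\mathcal Z$. Suppose that $Q\preceq0$ and that $\Gamma$ is nonempty. Then the series

$$X_*:=\sum_{j=0}^\infty T^j(-Q) \tag{5}$$

converges, and $X_*$ is the least element of $\Gamma$. It is the unique optimal solution of the SDP (4), and it has minimal rank in $\Gamma$.

*Proof:* Take any $Y\in\Gamma$, so that $Y\succeq 0$ and $-Q\preceq Y-T(Y)$. Apply $T^j$ to the latter inequality and sum over $0\le j<N$:

$$\sum_{j=0}^{N-1}T^j(-Q)\ \preceq\ Y-T^N(Y)\ \preceq\ Y. \tag{6}$$

The terms on the left are positive semidefinite, and their traces add up to at most $\operatorname{tr}Y$. By property 1), the series (5) converges absolutely in each entry. Letting $N\to\infty$ in (6) gives

$$0\preceq X_*\preceq Y\qquad\text{for every }Y\in\Gamma. \tag{7}$$

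Shifting the index in (5) gives $X_*=-Q+T(X_*)$, that is, $Q+M(X_*)=0$. Thus $X_*$ belongs to $\Gamma$ and is its least element. By (7) and properties 1) and 2), every other $Y\in\Gamma$ satisfies $\operatorname{tr}Y>\operatorname{tr}X_*$ and $\operatorname{rank}Y\ge\operatorname{rank}X_*$. □

### B. What Becomes of the Hyper-Lattice Property?

In [5], a set of positive semidefinite matrices is called a (meet semi-) *hyper-lattice* if any two of its members have a common lower bound in the set. The two intermediate results of that paper, its Lemma II.1 and its inequality (28), now follow from the theorem.

*Corollary II.2:* Under the hypotheses of Theorem II.1, $\Gamma$ is a hyper-lattice. Moreover, $\lambda_i(X_*)\le\lambda_i(Y)$ for all $Y\in\Gamma$ and all $i$, where eigenvalues are listed in nondecreasing order.

*Proof:* The matrix $X_*$ is a common lower bound for every pair in $\Gamma$. The eigenvalue inequalities follow from (7) and the Courant–Fischer formula. □

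Nothing is lost by working with least elements, since every nonempty closed hyper-lattice has one. To see this, we shorten an argument of [5]. By property 1) and compactness, such a set contains a matrix $\tilde X$ of minimal trace. Given a member $Y$, choose a member $Z$ below both $\tilde X$ and $Y$. Then $\tilde X-Z\succeq0$ has nonpositive trace, so $\tilde X=Z\preceq Y$.

## III. Minimal Rank and Reachability

For maps of type $\mathcal Z$, the series (5) is a Gramian, and its range can be read off from the data. Let $\mathcal R$ be the smallest subspace of $R^n$ that contains the range of $Q$ and is invariant under every $M_i$.

*Corollary III.1:* Let $M$ be as in (3), let $Q\preceq0$, and let $\Gamma$ be nonempty. Then the range of $X_*$ is $\mathcal R$, so the optimal value of (1) is $\dim\mathcal R$. Furthermore, $X_*$ is the only symmetric solution of $Q+M(X)=0$ whose range is contained in $\mathcal R$.

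*Proof:* Write $-Q=BB'$, so that $B$ and $Q$ have the same range. Expanding (5) gives

$$v'X_*v=\sum_{j=0}^\infty\ \sum_{i_1,\dots,i_j}\big\|(M_{i_1}\cdots M_{i_j}B)'v\big\|^2. \tag{8}$$

The columns of the matrices $M_{i_1}\cdots M_{i_j}B$, for $j\ge0$, span $\mathcal R$. Hence (8) vanishes exactly when $v\perp\mathcal R$, and the range of $X_*$ is $\mathcal R$.

Now let $X$ be a symmetric solution with range in $\mathcal R$, and put $D=X-X_*$. Then $T(D)=D$ and the range of $D$ lies in $\mathcal R$. Since $X_*$ is positive definite on $\mathcal R$, we have $-cX_*\preceq D\preceq cX_*$ for some $c>0$. Applying $T^N$ yields

$$-cT^N(X_*)\preceq D\preceq cT^N(X_*).$$

The matrix $T^N(X_*)$ is a tail of the convergent series (5) and tends to zero. Therefore $D=0$. □

For instance, if $k=1$, $M_1=A$, $Q=-BB'$, and $\Gamma$ is nonempty, the minimal rank is the rank of the Kalman matrix $[B\ \ AB\ \cdots\ A^{n-1}B]$.

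The restriction to $\mathcal R$ in Corollary III.1 cannot be removed. Take $n=2$, $k=1$, $M_1=\operatorname{diag}(0,1)$, and $Q=\operatorname{diag}(-1,0)$. Then

$$Q+M(X)=\begin{pmatrix}X_{11}-1&X_{12}\\X_{12}&0\end{pmatrix}$$

and $\Gamma=\{\operatorname{diag}(s,t):s\ge1,\ t\ge0\}$. Here $T$ has spectral radius one, $M$ is singular, and no point is strictly feasible. Every matrix $\operatorname{diag}(1,t)$ solves $Q+M(X)=0$, so that equation alone does not determine the answer. Theorem II.1 applies as it stands and gives $X_*=\operatorname{diag}(1,0)$.

## IV. Concluding Remarks

Although the symmetric matrices do not form a lattice for $n\ge2$, a nonempty feasible set of type $\mathcal Z$ with $Q\preceq0$ always has a least element. The telescoping bound (6) produces that element, and the agreement of trace and rank minimization follows at once. The argument also shows that the trace minimizer is unique, and it applies to every positive map $T$.

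Additional affine constraints, such as those in the output feedback application of [5, Sec. III], may exclude $X_*$ and are not covered by Theorem II.1. In [5], the hyper-lattice property of that restricted set is an extra assumption. By Section II-B, for a nonempty closed set it is equivalent to assuming that a least element exists.
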